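\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{enumitem}

\newcommand{\rc}{\operatorname{rc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\unit}{\mathbf{e}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{The relaxation complexity of paths, matchings, and cuts\\ is logarithmic in their number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    The relaxation complexity $\rc(X)$ of a set $X \subseteq \Z^d$ is the least number of facets of a polyhedron whose integer points are exactly those of $X$.
    Averkov, Keil, and Weltge (2026) used irrational coefficients to show that it is logarithmic for the standard simplex.
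    We show that this is a special case of a much wider phenomenon, which is governed by the number of points and not by the dimension.
    Every nonempty $X \subseteq \{0,1\}^d$ requires $\log_3 |X|$ inequalities, even if auxiliary variables are allowed.
    Conversely, $\rc(X) = \Theta(\log |X|)$ holds for the $s$-$t$-paths of every acyclic digraph, for the matchings of every graph that has a perfect matching, and for the perfect matchings and the cuts of complete graphs.
    Moreover, in every packing problem with $N$ binary solutions, all nonnegativity constraints together can be replaced by polylogarithmically many inequalities in $N$.
\end{abstract}

\section{Introduction}
An integer program describes its feasible set $X \subseteq \Z^d$ by a polyhedron $P$ with $P \cap \Z^d = X$.
Such a polyhedron is a \emph{relaxation} of $X$, and the minimum number of its facets is the \emph{relaxation complexity} $\rc(X)$.
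In other words, inequalities are counted and equations are free.
Kaibel and Weltge~\cite{KW} defined this quantity and proved that it is exponential for, among others, the tours and the spanning trees of complete graphs.

One may also ask to exclude only some of the integer points.
For $Y \subseteq \Z^d$, let $\rc(X,Y)$ be the minimum number of facets of a polyhedron that contains $X$ and no point of $Y \setminus X$.
The case $Y = \{0,1\}^d$ goes back to Jeroslow~\cite{Jer}.
Averkov, Hojny, and Schymura~\cite{AHS} studied the maximum $\rc_\square(X)$ of $\rc(X,Y)$ over all finite sets $Y$.
This is the best lower bound on $\rc(X)$ that finitely many infeasible points can certify, and they showed that it is not always tight.

A rational relaxation of a finite set $X$ with $|X| \ge 2$ is bounded and thus has more than $\dim(X)$ facets.
Aprile, Averkov, Di Summa, and Hojny~\cite{AADH} discovered that irrational coefficients can beat this bound for the standard simplex $\Delta_d = \{\zero, \unit_1, \dots, \unit_d\}$.
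Recently, Averkov, Keil, and Weltge~\cite[\S 3.1]{AKW} proved
\begin{equation}
    \label{eqSimplex}
    \rc(\Delta_d) \le 4 \lceil \log_2 (d+1) \rceil,
\end{equation}
which matches the general bound $\rc(X) = \Omega(\log \dim(X))$ of Averkov and Schymura~\cite{AS}.
This raises the question of how many inequalities the classical problems of combinatorial optimization really need.
For shortest paths or matchings, the bound of~\cite{AS} is exponentially smaller than any rational description.

In this paper, we answer this question up to a constant factor for several such problems.
Sets of edges are identified with their characteristic vectors, and all implied constants are absolute.

\begin{theorem}
    \label{thmMain}
    We have $\rc(X) = \Theta(\log |X|)$ whenever $|X| \ge 2$ and $X$ is the set of
    \begin{enumerate}[label=(\roman*),nosep]
        \item $s$-$t$-paths of an acyclic digraph, possibly with parallel arcs,
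        \item matchings of a simple graph that has a perfect matching,
        \item perfect matchings of $K_{2n}$ or of $K_{n,n}$, or
        \item cuts of $K_n$.
    \end{enumerate}
    For the matchings of an arbitrary simple graph with at least one edge, we have $\rc(X) = \Theta(n_2 + \log |X|)$, where $n_2$ is the number of vertices of degree at least two.
\end{theorem}

The standard simplex is the case of~(i) in which all arcs are parallel.
In general,~(i) covers every dynamic program that is a shortest path computation, in its usual arc variables.
For instance, the one for a knapsack problem with $n$ items needs $O(n)$ inequalities, whatever the capacity.
Perfect matchings need $\Theta(n \log n)$ inequalities and cuts need $\Theta(n)$, while rational relaxations need $\Omega(n^2)$ in both cases.

The bound $\Omega(\log|X|)$ holds in much greater generality.
A \emph{formulation} of $X$ is a system of linear equations and inequalities with real coefficients, in $x \in \Z^d$ and any number of further integer or continuous variables, whose solution set projects onto $X$.

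\begin{theorem}
    \label{thmLower}
    For every nonempty $X \subseteq \{0,1\}^d$, the minimum number of inequalities in a formulation of $X$ lies between $\log_3 |X|$ and $4 \lceil \log_2 |X| \rceil$.
    In particular, $\rc(X) \ge \log_3 |X|$.
\end{theorem}

We also give a general upper bound on $\rc(X)$, in which $\log |X|$ is replaced by a sum of entropies of single coordinates.
Let $\eta(t) = t + t\ln(1/t)$ for $t \in [0,1]$, with $\eta(0) = 0$, and let $\eta(t) = 1$ for $t \ge 1$.
For finite $X \subseteq \Z^d_{\ge 0}$, set
\[
    H(X) = \max \Big\{ \sum\nolimits_{i=1}^d \eta(p_i) : p \in \conv(X) \Big\}.
\]
Similar maxima are used in information theory~\cite{CKLMS} and for counting integer points~\cite{BH}.

A \emph{packing set} is a nonempty finite set $X = \{x \in \Z^d_{\ge 0} : Ax \le b\}$ with $A$ nonnegative.
Call $S \subseteq [d]$ \emph{feasible} if its characteristic vector lies in $X$.
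For $p \in [0,1]^d$ and $w \in \R^d_{\ge 0}$, let $F(p,w)$ be the expected maximum $w$-weight of a feasible subset of a random set that contains each $i$ independently with probability $p_i$.
The \emph{correlation gap} $\kappa$ of $X$ is the least number such that $w^\top p \le \kappa F(p,w)$ for all $w \ge \zero$ and all $p \in \conv(X) \cap [0,1]^d$.
It is at most $e/(e-1)$ for matroids and $O(r)$ for intersections of $r$ matroids~\cite{CVZ}.
It is at most $8r$ if every column of $A$ has at most $r$ nonzero entries, see Lemma~\ref{lemSampling}.

\begin{theorem}
    \label{thmPacking}
    Let $X \subseteq \Z^d_{\ge 0}$ be a finite set with $|X| \ge 2$ that has a relaxation. Then
    \[
        \rc(X) \le \rc_\square(X) + O(H(X)) \qquad \text{and} \qquad \rc(X) \le \rc(X, \Z^d_{\ge 0}) + O(H(X)^2).
    \]
    If $X$ is a packing set with correlation gap $\kappa$ and $N = |X \cap \{0,1\}^d|$, then $\rc(X) \ge \log_3 N$ and $H(X) = O(\min\{\kappa \log N, (\log N)^3\})$.
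\end{theorem}

Thus, for every packing set, $\rc(X)$ is polynomially related to $\rc(X,\Z^d_{\ge 0}) + \log N$.
If the correlation gap is bounded, as for matroids, knapsacks, and $b$-matchings, then $\rc(X) = \Theta(\rc_\square(X) + \log N)$.
For these problems, finite certificates and counting together determine the relaxation complexity up to a constant factor.
The exponent $2$ in the second bound is optimal, see Section~\ref{secExponent}.

\section{Lower bound}

Averkov and Schymura~\cite[Thm.~2.2]{AS} group points by the inequalities that are tight at them and show that each group has small dimension.
We observe that this remains true with auxiliary variables, and we then count residue classes in each group.

\begin{lemma}
    \label{lemParity}
    If a finite set $X \subseteq \Z^d$ has a formulation with $m$ inequalities, then $X$ meets at most $3^m$ residue classes modulo $2\Z^d$.
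\end{lemma}
\begin{proof}
    For a solution $z$ of the formulation, let $\sigma(z) \in \R^m_{\ge 0}$ be its vector of slacks.
    For $S \subseteq [m]$, let $X_S$ be the projection of the set of solutions whose slack vector has support $S$.
    We claim that $\dim(X_S) \le |S|$.

    Otherwise, there are such solutions $z_0, \dots, z_k$ with $k = |S| + 1$ whose projections are affinely independent.
    Choose $\varepsilon > 0$ with $\sigma(z_0)_j \ge \varepsilon$ for all $j \in S$, and consider the linear map
    \[
        \varphi : \R^k \to \R^S, \qquad \varphi(\lambda) = \sum\nolimits_{i=1}^k \lambda_i (\sigma(z_i) - \sigma(z_0)).
    \]
    As $R \to \infty$, the image of $\{0, \dots, R\}^k$ can be covered by $O(R^{k-1})$ cubes of side length $\varepsilon$, where the constant depends on $\varphi$ and $\varepsilon$.
    So $\Omega(R)$ points are mapped to the same cube.
    Taking differences, we find infinitely many $\lambda \in \Z^k$ with $\|\varphi(\lambda)\|_\infty \le \varepsilon$.
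    For each of them, $z_0 + \sum_i \lambda_i (z_i - z_0)$ satisfies the equations, the inequalities, and the integrality conditions.
    These solutions have distinct projections, which contradicts the finiteness of $X$.

    By the claim, $X_S$ lies in a translate of a sublattice of $\Z^d$ of rank at most $|S|$, and hence meets at most $2^{|S|}$ residue classes.
    Summing over $S$ gives $3^m$.
\end{proof}

Distinct $0/1$-points lie in distinct residue classes, so the lower bounds in Theorems~\ref{thmLower} and~\ref{thmPacking} follow.
The upper bound in Theorem~\ref{thmLower} follows from~\eqref{eqSimplex}, as $X$ is an affine image of $\Delta_{|X|-1}$.

\section{Construction}

Irrational numbers enter all our constructions through one device, which is taken from the proof of \cite[Lem.~2.2]{AKW}.

\begin{lemma}
    \label{lemSwitch}
    Let $X \subseteq \Z^d$ be finite and nonempty, let $h$ be an affine function with integer coefficients that is nonnegative on $X$, and let $U$ be a rational affine subspace containing $\{x \in X : h(x) = 0\}$.
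    Then there are two inequalities, valid for $X$, whose integer solutions all satisfy $h(x) \ge 0$, and $x \in U$ if $h(x) = 0$.
\end{lemma}
\begin{proof}
    Write $U = \{x : Bx = c\}$ with $B$ and $c$ rational.
    Let $g(x) = \alpha^\top (Bx - c)$, where the entries of $\alpha$ are linearly independent over $\Q$, and let $M > \max_{x \in X} |g(x)|$.
    An integer point satisfies $g(x) = 0$ if and only if it lies in $U$.
    Hence, the inequalities $-M h(x) \le g(x) \le M h(x)$ have the required properties.
\end{proof}

We write $x(T) = \sum_{i \in T} x_i$.
For $X \subseteq \Z^d_{\ge 0}$ and $T \subseteq [d]$, the lemma gives two valid inequalities that force an integer point $x$ to satisfy $x(T) \ge 0$, and to vanish on all of $T$ if $x(T) = 0$.
We call them the \emph{test} for $T$.

Parts (iii) and (iv) of Theorem~\ref{thmMain} need no further ideas.
For perfect matchings, we impose the degree equations and apply~\eqref{eqSimplex} to the edges at each vertex.
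This uses $O(n \log n)$ inequalities, and $|X| \ge n!$.
For cuts, we apply Lemma~\ref{lemSwitch} twice for each vertex $i < n$.
If $x_{in} = 0$, we require $x_{ij} = x_{jn}$, and if $1 - x_{in} = 0$, we require $x_{ij} = 1 - x_{jn}$, in both cases for all $j \notin \{i,n\}$.
An integer solution is then the cut defined by $\{i : x_{in} = 1\}$.
This uses $4(n-1) = 4 \log_2 |X|$ inequalities.

\subsection{Paths}

We give each path a binary code of length $O(\log |X|)$ in such a way that each bit can be read off a directed cut.
Arcs that carry almost no information receive no bits.
To control them, we use the symmetric centroid decomposition of Ganardi, Je\.z,  and Lohrey~\cite{GJL}.

\begin{lemma}
    \label{lemPaths}
    If $X$ is the set of $s$-$t$-paths of an acyclic digraph and $|X| \ge 2$, then $\rc(X) \le 18 \log_2 |X| + 1$.
\end{lemma}
\begin{proof}
    We may assume that every vertex and arc lies on an $s$-$t$-path.
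    Let $f(v)$ be the number of $s$-$v$-paths and $g(v)$ the number of $v$-$t$-paths.
    Set $L = \lfloor \log_2 |X| \rfloor$ and define the \emph{level}
    \[
        \lev(v) = L + \lfloor \log_2 f(v) \rfloor - \lfloor \log_2 g(v) \rfloor.
    \]
    Along an arc, $f$ does not decrease and $g$ does not increase.
    So the level does not decrease, and it ranges from $\lev(s) = 0$ to $\lev(t) = 2L$.

    The \emph{height} of an arc $a = (u,v)$ is $\tau_a = \lev(v) - \lev(u)$.
    We call $a$ \emph{flat} if $\tau_a = 0$ and \emph{rising} otherwise.
    Both rounded logarithms are constant along flat arcs.
    Two flat arcs leaving $u$ would give $g(u) \ge 2 \cdot 2^{\lfloor \log_2 g(u) \rfloor}$, which is impossible.
    Likewise, no two flat arcs enter the same vertex.
    Thus, the flat arcs partition the vertices into directed paths, possibly of length zero, which we call \emph{segments}.

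    Consider a segment with first vertex $u_0$, and let $\beta = \lfloor \log_2 g(u_0) \rfloor$.
    A rising arc $a = (u,v)$ leaving the segment satisfies $2^{-\tau_a} \le g(v) / 2^\beta$.
    Summed over all these arcs, the numbers $g(v)$ add up to at most $g(u_0) < 2^{\beta+1}$.
    Since $\tau_a \ge 1$, we obtain
    \[
        \sum\nolimits_a 2^{-2\tau_a} \le \tfrac12 \sum\nolimits_a 2^{-\tau_a} < 1.
    \]
    By Kraft's theorem, these arcs can be given binary words of lengths $2\tau_a$ such that none is a prefix of another.
    We do this for every segment, and we number the positions in the word of $(u,v)$ from $2\lev(u) + 1$ to $2 \lev(v)$.
    For $j \in [4L]$ and $b \in \{0,1\}$, let $T_{j,b}$ be the set of rising arcs whose word has letter $b$ in position $j$.

    Let $P$ be defined by the flow conservation equations for an $s$-$t$-flow of value one, the tests for all sets $T_{j,b}$, and the inequalities $x(E_i) \ge 0$ for $i = 0, \dots, 2L$, where $E_i$ is the set of flat arcs at level $i$.
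    Then $P$ contains $X$ and has at most $18L + 1$ facets.

    Let $x$ be an integer point of $P$.
    The set $T_{j,0} \cup T_{j,1}$ consists of the arcs leaving $\{v : 2 \lev(v) < j\}$, and no arc enters this vertex set.
    Hence $x(T_{j,0}) + x(T_{j,1}) = 1$.
    Both summands are nonnegative integers, so one of them is zero, and $x$ vanishes on the corresponding set.
    Therefore, any two rising arcs in the support of $x$ have words that agree in all common positions.
    By the prefix property, at most one rising arc leaving each segment is in the support of $x$.

    Now contract the segments and go through them by increasing level.
    By flow conservation, a segment with no inflow has value zero on all its outgoing arcs.
    A segment with inflow one that does not contain $t$ has value one on a single outgoing arc and zero on the others.
    Here, the supply at $s$ counts as inflow.
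    By induction, the restriction of $x$ to the rising arcs is a path from the segment of $s$ to the segment of $t$.

    Flow conservation then determines $x$ on the flat arcs.
    It is zero on all segments that the path does not visit.
    On a visited segment, the path enters at a vertex $u$ and leaves at a vertex $v$.
    On the arcs between them, $x$ equals $1$ if $u$ precedes $v$ and $-1$ if $v$ precedes $u$, and it is zero on the rest of the segment.
    Each level contains at most one visited segment, so the inequalities $x(E_i) \ge 0$ rule out the value $-1$.
    Thus, $x \in X$.
\end{proof}

\subsection{Matchings}

We first relate $\eta$ to the number of solutions of a packing problem.
Part~(b) of the next lemma is the rounding argument of Bansal, Korula, Nagarajan, and Srinivasan~\cite{BKNS}.

\begin{lemma}
    \label{lemSampling}
    Let $X = \{x \in \Z^d_{\ge 0} : Ax \le b\}$ be a packing set with $N$ feasible sets, and let $p \in [0,1]^d$.
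    \begin{enumerate}[label=(\alph*),nosep]
        \item If $w^\top p \le \kappa F(p,w)$ for all $w \ge \zero$, then $\sum_i \eta(p_i) \le 2 \kappa \log_2 N$.
        \item This hypothesis holds with $\kappa = 8r$ if every column of $A$ has at most $r$ nonzero entries, $Ap \le b$, and $\unit_i \in X$ whenever $p_i > 0$.
    \end{enumerate}
\end{lemma}
\begin{proof}
    We may delete all coordinates with $p_i = 0$.
    Let $R$ be the random set in the definition of $F$.

    For~(a), let $w_i = 1 + \ln(1/p_i)$, so that $w^\top p = \sum_i \eta(p_i)$.
    Subsets of feasible sets are feasible, so each feasible $S$ has at most $\log_2 N$ elements.
    Let $Z$ be the sum of $\prod_{i \in S} p_i^{-1}$ over all feasible $S \subseteq R$.
    Then $Z$ has expectation $N$, and each feasible $S \subseteq R$ satisfies $w(S) \le \log_2 N + \ln Z$.
    Jensen's inequality gives $F(p,w) \le \log_2 N + \ln N \le 2 \log_2 N$.

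    For~(b), obtain $R'$ by keeping each element of $R$ independently with probability $1/(4r)$.
    Say that row $j$ \emph{rejects} $i \in R'$ if $A_{ji} > 0$ and the entries $A_{jk} \ge A_{ji}$ with $k \in R'$ sum to more than $b_j$.
    The elements of $R'$ that are not rejected form a feasible set, as one sees by considering, in each row, the one with the smallest positive entry.
    If row $j$ rejects $i$, then $\sum_{k \in R' \setminus \{i\}} A_{jk} \ge \max\{A_{ji}, b_j - A_{ji}\} \ge b_j/2$.
    By Markov's inequality, this has probability at most $1/(2r)$ given that $i \in R'$.
    So $i$ belongs to the final set with probability at least $p_i/(8r)$.
\end{proof}

Applying~\eqref{eqSimplex} at every vertex of a graph can be wasteful.
Instead, we assign each edge to just one of its vertices, guided by the fractional matching of maximum entropy.

\begin{lemma}
    \label{lemMatchings}
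    Let $X$ be the set of matchings of a hypergraph $(V,E)$, where $E \ne \emptyset$ and each edge has between $1$ and $r$ vertices.
    Then $\rc(X) \le \rc(X, \{0,1\}^E) + O(r^2 \log |X|)$.
\end{lemma}
\begin{proof}
    Let $\lambda$ minimize $\Phi(\lambda) = \lambda(V) + \sum_{a \in E} \exp(-\lambda(a))$ over $\R^V_{\ge 0}$, and set $p_a = \exp(-\lambda(a))$.
    Write $\delta(v)$ for the set of edges containing $v$.
    The optimality conditions state that $p(\delta(v)) \le 1$, with equality if $\lambda_v > 0$.
    Hence $\sum_a p_a \ln(1/p_a) = \lambda(V)$, and Lemma~\ref{lemSampling} yields
    \[
        \Phi(\lambda) = \sum\nolimits_{a \in E} \eta(p_a) \le 16 r \log_2 |X|.
    \]
    Assign each edge to one of its vertices with the largest value of $\lambda$, and let $E_v$ be the set of edges assigned to $v$.
    Every $a \in E_v$ satisfies $p_a \ge \exp(-r\lambda_v)$, and so $|E_v| \le \exp(r \lambda_v)$.
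    If $E_v \neq \emptyset$, we also have $1 \le r\lambda_v + \exp(-r\lambda_v) \le r \lambda_v + p(E_v)$, and thus
    \[
        \lceil \log_2 (|E_v| + 1) \rceil \le 1 + \log_2 |E_v| \le 3 r \lambda_v + p(E_v).
    \]
    The restriction of a matching to $E_v$ lies in $\Delta_{|E_v|}$.
    By~\eqref{eqSimplex}, we can enforce this for all $v$ with at most $12 r \Phi(\lambda)$ inequalities.
    All integer solutions of these inequalities lie in $\{0,1\}^E$.
\end{proof}

For graphs, the remaining term can be estimated by a hiding set in the sense of~\cite{KW}.

\begin{lemma}
    \label{lemHiding}
    The set $X$ of matchings of a simple graph $(V,E)$ satisfies $n_2/5 \le \rc(X,\{0,1\}^E) \le n_2$.
\end{lemma}
\begin{proof}
    The degree constraints give the upper bound.
    For the lower bound, let each vertex $v$ of degree at least two choose two neighbors, and let $y_v \notin X$ be the characteristic vector of the two corresponding edges.
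    Any $k$ of these vertices span at most $2k$ chosen edges.
    So they can be greedily colored with five colors, and there is a set $W$ of at least $n_2/5$ of them in which no vertex has chosen another.

    For distinct $u, v \in W$, we can pair the two neighbors chosen by $u$ with those chosen by $v$ so that paired vertices differ.
    Thus, $y_u + y_v$ is a sum of two matchings, and no valid inequality for $X$ is violated by both $y_u$ and $y_v$.
    As $X$ is full-dimensional, $|W|$ facets are needed.
\end{proof}

A graph with a perfect matching satisfies $n_2 \le |V| \le 2 \log_2 |X|$.
The remaining parts of Theorem~\ref{thmMain} now follow from Theorem~\ref{thmLower} and Lemmas~\ref{lemPaths}, \ref{lemMatchings}, and~\ref{lemHiding}.

\subsection{General sets}

In general, there is no natural choice of sets to test, and we choose them at random.
We need a weighted version of the expanders that are used in sparse recovery (see, e.g.,~\cite{BGIKS}).

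\begin{lemma}
    \label{lemExpander}
    Let $I$ be a finite set, and let $\ell$ and $\omega_i$, $i \in I$, be positive integers with $\sum_{i} e^{-\omega_i} \le \ell$.
    Then there are sets $\Gamma_i \subseteq [200\ell]$ with $|\Gamma_i| \le 4 \omega_i$ such that $|\bigcup_{i \in B} \Gamma_i| > 2 \omega(B)$ for all nonempty $B \subseteq I$ with $\omega(B) \le 3\ell$.
\end{lemma}
\begin{proof}
    Let $\Gamma_i$ consist of $4\omega_i$ independent uniform draws from $[200\ell]$.
    Fix $u \in [3\ell]$.
    If a set $B$ with $\omega(B) = u$ violates the claim, then at least $2u$ of its $4u$ draws repeat an earlier one.
    This has probability at most $2^{4u} (4u/(200\ell))^{2u} = (0.08 \, u/\ell)^{2u}$.

    To count these sets, let $y = u/(3\ell) \le 1$ and note that
    \[
        \sum_{B \subseteq I} (y/e)^{\omega(B)} = \prod_{i \in I} \big(1 + (y/e)^{\omega_i}\big) \le e^{y\ell} \le e^u.
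    \]
    So at most $(3e^2 \ell/u)^u$ sets have weight $u$.
    The total probability of failure is therefore at most $\sum_{u=1}^{3\ell} (0.0192 \, e^2 u/\ell)^u \le \sum_{u=1}^{3\ell} 2^{-u} < 1$.
\end{proof}

\begin{lemma}
    \label{lemEnvelope}
    Let $X \subseteq \Z^d_{\ge 0}$ be finite with $|X| \ge 2$, and let $H = H(X)$.
    Then $X$ is contained in a polyhedron with $O(H)$ facets that has only finitely many integer points, and in a polyhedron with $O(H^2)$ facets whose integer points are all nonnegative.
\end{lemma}
\begin{proof}
    Note that $H \ge 1$.
    Coordinates that vanish on $X$ can be fixed by equations, so we assume that there are none.
    Let $p \in \conv(X)$ attain the maximum that defines $H$.
    The derivative $\eta'(t) = \max\{0, \ln(1/t)\}$ tends to infinity as $t \to 0$, so all $p_i$ are positive.
    By optimality, every $x \in X$ satisfies
    \[
        \sum\nolimits_i \eta'(p_i) x_i \le \sum\nolimits_i \eta'(p_i) p_i \le H.
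    \]
    Let $I = \{i : p_i < 1/e\}$.
    At most $2H$ indices lie outside $I$, since $\eta(1/e) > 1/2$.
    Set $\ell = 2 \lceil H \rceil$ and $\omega_i = \lceil \ln(1/p_i) \rceil$ for $i \in I$.
    Then $\sum_{i \in I} \omega_i x_i \le \ell$ for all $x \in X$, and in particular $\omega_i \le \ell$.
    Moreover, $\sum_{i \in I} e^{-\omega_i} \le p(I) \le \ell$.

    Take the sets $\Gamma_i$ from Lemma~\ref{lemExpander}, and let $T_j = \{i \in I : j \in \Gamma_i\}$ for $j \in [200\ell]$.
    Let $P$ be defined by the tests for all $T_j$, the inequality $\sum_j x(T_j) \le 4\ell$, and the bounds $0 \le x_i \le \max_{y \in X} y_i$ for $i \notin I$.
    Then $P$ contains $X$ and has $O(H)$ facets.

    Let $x \in P \cap \Z^d$ and $h = (x(T_j))_j$.
    The vector $h$ is nonnegative and integer with sum at most $4\ell$, so it takes at most $2^{204\ell}$ values.
    By the tests, the restriction $x_I$ is supported on
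    \[
        B_h = \{i \in I : h_j > 0 \text{ for all } j \in \Gamma_i\}.
    \]
    We have $\omega(B_h) < 2\ell$.
    Otherwise, $B_h$ would have a subset $B$ with $2\ell \le \omega(B) \le 3\ell$, and more than $4\ell$ entries of $h$ would be positive.

    We claim that $h$ determines $x_I$.
    Suppose that another integer point $x' \in P$ gives the same $h$, and that the support $B \subseteq B_h$ of $x_I - x'_I$ is nonempty.
    Since $\sum_{i \in B} |\Gamma_i| \le 4\omega(B) < 2 |\bigcup_{i \in B} \Gamma_i|$, some $T_j$ contains exactly one element of $B$.
    Then $x(T_j) \ne x'(T_j)$, a contradiction.
    Hence, there are at most $2^{204\ell}$ possibilities for $x_I$, each with fewer than $2\ell$ nonzero entries.
    In particular, $P \cap \Z^d$ is finite.

    For the second statement, we use random superimposed codes (cf.~\cite{KS}).
    Let $T \subseteq I$ contain each index independently with probability $1/(2\ell)$.
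    The inequality $x(T) \ge 0$ is valid for $X$.
    If one of the possible vectors $x_I$ has $x_i < 0$, then $T$ meets its support exactly in $i$ with probability at least $1/(2e\ell)$, and in this case the vector is cut off.
    By the union bound, $O(\ell^2)$ such inequalities suffice to cut off all integer points of $P$ with a negative entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmPacking}]
    Let $Y$ be the set of integer points of the first polyhedron in Lemma~\ref{lemEnvelope}.
    Adding $\rc(X,Y) \le \rc_\square(X)$ inequalities, and possibly equations, turns this polyhedron into a relaxation of $X$.
    For the second polyhedron, $\rc(X,\Z^d_{\ge 0})$ further inequalities suffice.
    This proves both upper bounds.

    Now let $X$ be a packing set.
    The lower bound is Lemma~\ref{lemParity}.
    Decreasing a coordinate of a point in $\conv(X)$ to a nonnegative value does not leave $\conv(X)$.
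    So $H(X)$ is attained in $[0,1]^d$, and Lemma~\ref{lemSampling}(a) gives $H(X) \le 2\kappa \log_2 N$.

    Finally, every point of $X$ has at most $k = \lfloor \log_2 N \rfloor$ nonzero entries.
    At most $k$ indices satisfy $(k+1)\unit_i \in X$, since the average of $k+1$ such points would be a point of $X$ with $k+1$ nonzero entries.
    The remaining coordinates sum to at most $k^2$ on $X$, and fewer than $N$ of them are not identically zero.
    By concavity, $\eta(t) \le t \ln N + 1/N$ for all $t \ge 0$.
    Hence $H(X) \le k + k^2 \ln N + 1$.
\end{proof}

\section{Remarks}

\subsection{The exponent for packing problems}
\label{secExponent}

One might hope that $O(\log N)$ inequalities can always replace the nonnegativity constraints, as they do for matchings.
This fails already for $X = \{x \in \Z^d_{\ge 0} : x_1 + \dots + x_d \le k\}$, where $k \ge 4$ is even and $d = k^2$.
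Here, $\rc(X,\Z^d_{\ge 0}) = 1$, and both $\log N$ and $H(X)$ are $O(k \log k)$.
However, an argument of Dushnik~\cite{Dus} on families of linear orders shows that $\rc(X) > k^2/4$.

To see this, add the slack $x_0 = k - x_1 - \dots - x_d$ as a coordinate.
Every valid inequality can then be written as $a^\top x \ge 0$ with $a \in \R^{d+1}_{\ge 0}$.
Consider at most $k^2/4$ such inequalities, and for each of them fix a \emph{leader}, that is, an index with the largest coefficient.
Choose a set $Q$ of $k/2$ indices that are not leaders, and assign each inequality to an index whose coefficient is largest within $Q$.
Some $i \in Q$ receives at most $k/2$ inequalities.
Let $S$ consist of their leaders and of $Q \setminus \{i\}$.
Then $1 \le |S| < k$, and every inequality has an index $j \in S$ with $a_j \ge a_i$.
If $y \in \Z^{d+1}_{\ge 0}$ has support $S$ and sum $k+1$, then $y - \unit_i$ satisfies all inequalities but has a negative entry.
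So the exponent $2$ in Theorem~\ref{thmPacking} cannot be lowered.

\subsection{Number of auxiliary variables}

The formulation behind the upper bound in Theorem~\ref{thmLower} has $|X| - 1$ auxiliary variables, but often far fewer suffice.
Suppose that
\[
    X = \{(f_1(z), \dots, f_d(z)) : z \in \{0,1\}^w, \ f_0(z) = 1\},
\]
where each $f_i$ is computed by a deterministic branching program.
Introduce integer variables for $z$ and for a flow of value one from the source to the sinks of each program.
Require the flow into the accepting sink to be $x_i$ for $f_i$ and $1$ for $f_0$.
Applying Lemma~\ref{lemSwitch} with $h = z_j$ and $h = 1 - z_j$ to the finite set of intended solutions, we force $z \in \{0,1\}^w$ and zero flow on all arcs that are inconsistent with $z$.
Each node then has at most one outgoing arc with nonzero flow, so the flows follow the computations.
This gives a formulation with $4w$ inequalities, however large the programs are.

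Tours and spanning trees of $K_n$ can be encoded with $w = O(n \log n)$ bits, by listing the vertices in order or by listing their parents.
These encodings can be checked and decoded in logarithmic space, and hence by branching programs of polynomial size.
Thus, although these sets have exponential relaxation complexity~\cite{KW}, polynomially many auxiliary variables reduce the number of inequalities to $O(n \log n)$.
By Theorem~\ref{thmLower}, this is optimal.

\subsection{Asymptotic factors}

We have not optimized any constants, and our results do not determine the asymptotic factor of $\rc(\Delta_d)$ that is asked for in~\cite{AKW}.
Since $\rc(\{0,1\}^d) = d+1$ by~\cite{KW}, the best possible base of the logarithm in Theorem~\ref{thmLower} lies between $2$ and $3$.
We do not know its value.
We also do not know whether $\rc(X) = \Theta(\rc_\square(X) + \log N)$ holds for packing sets of unbounded correlation gap.

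\end{document}
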